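# Exact random vector generation for centered products of generalized hyperbolic and exponential power factors

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a density on $\mathbf R^d$ proportional to a product of $m$ centered normal scale mixtures, each applied to a linear image of the argument of bounded dimension. We give an exact generator that uses $O(d^3+md^2(\log 2d+\log\log 3m))$ real operations on average, uniformly over all linear maps, in two cases. In the first, the logarithms of the mixing precisions have log-concave densities that satisfy a regularity condition. This covers the generalized inverse gaussian mixtures whose parameters stay away from one boundary segment. In the second, the factors are $\exp(-|z|^p)$ for a fixed $0<p<2$. This yields exactly uniform points in any central section of an $\ell_p$ ball, convex or not. In the first case we also prove that the usual two-block Gibbs sampler, from an explicit start, reaches relative entropy $\epsilon$ in $O(\log^3(2m/\epsilon))$ iterations.

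KEYWORDS AND PHRASES. Random vector generation. Perfect simulation. Product of experts. Log-concavity. Stable law. Expected time analysis.

MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 65C10. Secondary 65C05, 60J22, 52A21.

## Introduction

A main use of the generalized inverse gaussian (GIG) law is as a mixing law for the normal, and the resulting mixtures often occur many at a time. We consider densities

$$f(x)\propto e^{-x^TQx/2}\prod_{j=1}^m g_j\big(\|A_j^Tx\|\big),\qquad x\in\mathbf R^d, \tag{1}$$

where

$$g_j(z)=\int_{\mathbf R}\exp\big(\psi_j(t)-e^tz^2/2\big)\,dt .$$

Here $A_j$ is a $d\times r_j$ matrix of rank $r_j\ge1$. The matrix $Q$ is positive semidefinite and may be zero, and $Q+\sum_jA_jA_j^T$ is positive definite. We call $(Q,A_1,\dots,A_m)$ the design. Throughout, $e^{\psi_j(t)}$ and $e^{\psi_j(t)-r_jt/2}$ are positive, continuous and integrable. Thus each factor is proportional to a bounded density on $\mathbf R^{r_j}$.

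The family (1) contains total variation priors, products of Student experts, and gradient fields on arbitrary graphs. Many of its members are heavy-tailed and not log-concave. When $\sum_jr_j>d$, the factors in general cannot be separated by a linear change of variables, and the normalization constant is unknown. Exact variates are needed, for example, by the exchange algorithm for inference about the parameters of such a model (Murray, Ghahramani and MacKay, 2006).

Devroye (2014) obtained a uniformly fast GIG generator from the fact that the logarithm of a GIG variate has a log-concave density. We show that the same fact gives a generator for (1) whose cost is uniform over all designs. The reason is that a Gibbs sweep through the log-precisions, carried out by inversion, is a strict contraction in the maximum norm for every value of the random numbers.

We obtain the following results for bounded ranks $r_j$.

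- If the $\psi_j$ are concave and regular in the sense of (7) below, an exact variate from $f$ costs $O(d^3+md^2(\log2d+\log\log3m))$ operations on average (Theorems 1 and 2). Up to the logarithmic factor, this is what the standard Cholesky method costs when all factors are normal.
- The same bound holds for $\exp(-\sum_j|a_j^Tx|^p)$ and for the uniform law on $\{x:\sum_j|a_j^Tx|^p\le1\}$, for each fixed $0<p<2$ (Theorem 3).
- For concave regular $\psi_j$, an approximate variate needs only $O(\log^3(2m/\epsilon))$ iterations of the two-block Gibbs sampler, each with one linear system (Theorem 4). This is the useful form for large sparse designs.

The constants depend on the shapes of the individual factors, but not on $d$, $m$ or the design. We charge one unit for a real arithmetic operation, a comparison, a square root, an exponential, a logarithm, or a uniform variate. In the concave case we also charge one unit for a value of $\psi_j$. No normalization constant has to be supplied.

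## A transformed distribution

For $t\in\mathbf R^m$, put

$$M(t)=Q+\sum_je^{t_j}A_jA_j^T,\qquad \pi(t)\propto\frac{\exp\big(\sum_j\psi_j(t_j)\big)}{\sqrt{\det M(t)}}.$$

If $t$ has density $\pi$ and, given $t$, $X$ is normal $N(0,M(t)^{-1})$, then $X$ has density $f$.

By the Cauchy–Binet formula, $\det M(t)$ is a nonzero sum of terms $c_k\exp(\sum_jk_jt_j)$ with $c_k\ge0$ and $0\le k_j\le r_j$. Keeping one term shows that $\pi$ is integrable. The formula also shows that $\log\det M(t)$ is convex.

Fix $j$, and drop it from $\psi_j$ and $r_j$. Define a positive semidefinite $r\times r$ matrix $C=C_j(t)$ by

$$z^TCz=\min\Big\{x^T\Big(Q+\sum_{i\ne j}e^{t_i}A_iA_i^T\Big)x:\ A_j^Tx=z\Big\}.$$

It does not depend on $t_j$. The minimum of $x^TMx$ under the same constraint is $z^T(A_j^TM^{-1}A_j)^{-1}z$, so

$$\big(A_j^TM(t)^{-1}A_j\big)^{-1}=e^{t_j}I+C. \tag{2}$$

The definition also gives

$$\|t-t'\|_\infty\le\epsilon\quad\Longrightarrow\quad e^{-\epsilon}C_j(t)\preceq C_j(t')\preceq e^{\epsilon}C_j(t). \tag{3}$$

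By (2), $\log\det M(t)$ and $\log\det(e^{t_j}I+C)$ have the same derivative in $t_j$. Hence the conditional density of $t_j$ under $\pi$ is

$$q_C(y)\propto e^{\psi(y)}\det(e^yI+C)^{-1/2},\qquad y\in\mathbf R.$$

The logarithmic derivative of the second factor is $-\ell_C(y)$, where

$$\ell_C(y)=\tfrac12\operatorname{tr}\big(e^y(e^yI+C)^{-1}\big)\in[0,r/2].$$

This function is nondecreasing in $y$ and nonincreasing in $C$. We write $F_C$ for the distribution function of $q_C$, and $T(C,u)=F_C^{-1}(u)$. In one-dimensional statements, $Y$ has density $q_C$.

LEMMA 1. *Assume that for all $C$ and $y$,*

$$\operatorname{Cov}\big(\ell_C(Y),1_{[Y>y]}\big)\le\rho\,q_C(y). \tag{4}$$

*If $e^{-\epsilon}C\preceq C'\preceq e^\epsilon C$, then $|T(C',u)-T(C,u)|\le\rho\epsilon$ for every $u\in(0,1)$.*

PROOF. If $C_1\preceq C_2$, then $q_{C_2}/q_{C_1}$ has logarithmic derivative $\ell_{C_1}-\ell_{C_2}\ge0$. Thus $T$ is nondecreasing in $C$, and it suffices to bound the derivative of $T(e^sC,u)$ in $s$. As $C$ is arbitrary, we may take $s=0$.

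We have $q_{e^sC}(y)\propto e^{\psi(y)}\det(e^{y-s}I+C)^{-1/2}$. So the derivative of $1-F_{e^sC}(y)$ at $s=0$ is the covariance in (4). By implicit differentiation, the derivative of $T(e^sC,u)$ is that covariance divided by $q_C(y)$, evaluated at $y=T(C,u)$. It is at most $\rho$. $\square$

## History

The customary method for (1) alternates between $x$ and $t$ (Welling, Hinton and Osindero, 2002; Papandreou and Yuille, 2010). Kuric, Zach, Habring, Unser and Pock (2025) give a general account and extensive experiments. Their direct generators cover square designs and trees. Awadelkarim, Bolin, Jin, Simas and Wallin (2026) prove geometric ergodicity for GIG mixtures, and Lee and Zhang (2024) prove polynomial mixing bounds for the Bayesian lasso. These last two papers allow observed data, which we do not.

General random walks for convex bodies give approximate variates after a number of steps that is polynomial in the dimension. For a polytope with $m$ facets, Gatmiry, Kelner and Vempala (2023) need about $m^{1/3}d^{4/3}$ steps. We know of no published exact generator for (1) with a polynomial cost bound over all designs.

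The structure of $\pi$ is familiar in statistical mechanics. Biskup and Kotecký (2007) showed that two-point mixing laws can produce phase coexistence. Brydges and Spencer (2012) used the log-concavity of $\pi$ to bound fluctuations, and Nayar and Tkocz (2020) used the same convexity for sections of the cross-polytope. Monotonicity and stochastic domination for the precisions appear in Buchholz (2021) and, for general designs, in Sellke (2024). Cohen and Peng (2015) compute Lewis weights by a deterministic iteration that contracts in the maximum norm of the logarithms, for a reason like (3). Our sweep is a random counterpart of theirs.

Backward iteration comes from Propp and Wilson (1996); see also Diaconis and Freedman (1999). Deciding a rejection step from converging bounds is the series method (Devroye, 1986), applied to random limits by Beskos, Peluchetti and Roberts (2012). Lemma 3 follows the transport arguments of Talagrand (1996) and Cordero-Erausquelin (2017). The new ingredients are the proofs of (4) with $\rho<1$, the resulting generator, and the entropy bound for the two-block sampler.

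## The design of an exact generator

Call a factor *admissible*, with constants $0<\rho<1$ and $K\ge1$, if $r\le K$ and there is a known number $b$ such that the following hold for all $C$.

(A) Inequality (4) holds for all $y$.

(B) $1-F_C(y)\le Kq_C(y)$ for $y\ge b$, and $F_C(y)\le Kq_C(y)$ for $y\le b$.

(C) Given $u,\delta\in(0,1)$, one can find $y$ with $|F_C(y)-u|\le\delta$ in at most $K\delta^{-2/3}$ operations.

The next two sections verify these conditions. In this section all factors are admissible with the same constants, and $b=(b_1,\dots,b_m)$.

Write $\bar u=\min(u,1-u)$. Condition (B) gives

$$|T(C,u)-b|\le K\log(1/\bar u),\qquad \partial_uT(C,u)\le K/\bar u .$$

So for $\eta\le1$, condition (C) with $\delta=\eta\bar u/(2K)$ finds $T(C,u)$ to within $\eta$ in $O((\eta\bar u)^{-2/3})$ operations.

Let $U_{n,j}$, $n\ge1$, $1\le j\le m$, be independent uniform variates. They are generated when first needed and then stored. The sweep $\Phi_n$ acts on a vector $t$ by the successive assignments

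$$t_j\leftarrow T_j(C_j(t),U_{n,j}),\qquad j=1,\dots,m.$$

Each assignment is a Gibbs step, so a sweep preserves $\pi$.

Apply one sweep to two vectors at distance $\epsilon$. By (3) and Lemma 1, their distance never exceeds $\epsilon$ during the sweep, and each updated pair of coordinates differs by at most $\rho\epsilon$. Therefore

$$\|\Phi_nt-\Phi_nt'\|_\infty\le\rho\|t-t'\|_\infty,\qquad \|\Phi_nt-b\|_\infty\le\Delta_n\stackrel{\rm def}=K\max_j\log(1/\bar U_{n,j}).$$

The sets $\Phi_1\cdots\Phi_{n+1}(\mathbf R^m)$ are nested, and each lies within $\rho^n\Delta_{n+1}$ of the point $\Phi_1\cdots\Phi_nb$. Since $\mathbf E\Delta_n=O(\log2m)$, we have $\rho^n\Delta_{n+1}\to0$ almost surely. Thus $\Phi_1\cdots\Phi_nt$ tends to a limit $t^*$ that does not depend on $t$, and

$$\|t^*-\Phi_1\cdots\Phi_nb\|_\infty\le\rho^n\Delta_{n+1}. \tag{5}$$

Taking $t$ with law $\pi$, independent of the uniforms, shows that $t^*$ has law $\pi$.

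We never compute $t^*$, but we can approximate it to any precision.

```
[Procedure Approx(ε), 0 < ε ≤ 1]
Let N be the least n ≥ 1 with ρ^n Δ_{n+1} ≤ ε/2.
Starting from b, apply Φ_N, Φ_{N-1}, ..., Φ_1 in this order,
    computing each quantile to within η = (1-ρ)ε/2.
Return the resulting vector.
```

The computed trajectory stays within $\epsilon/2$ of the exact one, by induction over the assignments, because $\rho\epsilon/2+\eta=\epsilon/2$. By (5), the output is within $\epsilon$ of $t^*$.

These approximations suffice for an exact draw from $N(0,M(t^*)^{-1})$. Below, a scalar added to a vector is added to each coordinate.

```
[Exact generator for the density (1)]
[Set-up]
Put ε_k = 2^(-k)/d. Compute t^k = Approx(ε_k) only when it is
    first needed, always from the same uniforms U_{n,j}.
Set M_0 = M(t^0 - 1/d).
[Generation]
Repeat
    Generate X from N(0, M_0^(-1)), and a standard exponential E.
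    Define S(t) = X^T (M(t) - M_0) X / 2.
    For k = 0, 1, 2, ...
        If E > S(t^k + ε_k), then return X.
        If E < S(t^k - ε_k), then leave the for loop.
```

THEOREM 1. *If all factors are admissible with constants $(\rho,K)$, then the algorithm halts almost surely and its output has density $f$. Its expected number of operations is*

$$O\big(d^3+md^2(\log2d+\log\log3m)\big), \tag{6}$$

*with a constant that depends only on $\rho$ and $K$.*

PROOF. Condition on all the $U_{n,j}$. This fixes $t^*$ and $M_0$, and

$$M_0\preceq M(t^*)\preceq e^{2/d}M_0.$$

The two thresholds at level $k$ enclose $S(t^*)$ and converge to it. Almost surely, then, $X$ is accepted if and only if $E>S(t^*)$. This is the rejection method for $N(0,M(t^*)^{-1})$, and its acceptance probability is

$$\sqrt{\det M_0/\det M(t^*)}\ge1/e.$$

As $t^*$ has law $\pi$, the output has density $f$.

Next, $t^k+\epsilon_k\le t^*+2/d\le(t^0-1/d)+4/d$. Hence the thresholds at level $k$ differ by at most $e^4\epsilon_kX^TM_0X$, whose mean is $e^42^{-k}$. The density of $E$ is at most one, and there are at most $e$ proposals on average. So the expected number of visits to level $k+1$ is at most $e^52^{-k}$. This holds for every value of the uniforms, so we may multiply it by the unconditional mean cost of that level.

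Consider the cost of Approx$(\epsilon)$. Forming and inverting $M(b)$ takes $O(d^3+md^2)$ operations. In each assignment, $C_j$ is read from (2) and $M^{-1}$ is updated by the Woodbury formula, in $O(d^2)$ operations. The quantile takes $O((\epsilon\bar U_{n,j})^{-2/3})$ more. By the inequalities of Hölder and Markov,

$$\mathbf E\big\{1_{[N\ge n]}\bar U_{n,j}^{-2/3}\big\}\le\mathbf P\{N\ge n\}^{1/4}\big(\mathbf E\bar U_{n,j}^{-8/9}\big)^{3/4},\qquad \mathbf P\{N>n\}\le\frac{2\rho^n\,\mathbf E\Delta_1}{\epsilon}.$$

The moment $\mathbf E\bar U_{n,j}^{-8/9}$ is finite. Summing over $n$ and $j$, the mean cost of Approx$(\epsilon)$ is

$$O\Big(d^3+m\big(d^2+\epsilon^{-2/3}\big)\big(\log(2/\epsilon)+\log\log3m\big)\Big).$$

Put $\epsilon=2^{-k}/d$, multiply by $2^{-k}$, and sum over $k$. The sum is of order (6). Proposals and comparisons add $O(d^3+md^2)$ on average. $\square$

## Application to log-concave mixing laws and the GIG distribution

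Let $R\ge1$. Call a factor *$R$-regular* if $r\le R$, $\psi$ is concave and twice continuously differentiable, and we know $b\in\mathbf R$ and $0<h\le R$ such that

$$\psi'(b-h)\ge\frac r2+\frac1{Rh},\qquad\psi'(b+h)\le-\frac1{Rh},\qquad|\psi'(b\pm2h)|\le\frac Rh. \tag{7}$$

The points $b\pm h$ play the role of the two tangent points in Devroye's generator. Every concave $C^2$ function $\psi$ that meets our standing integrability assumption is regular for some $R$, since $\psi'(-\infty)>r/2$ and $\psi'(+\infty)<0$. The purpose of (7) is to make the bounds uniform over families.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to factors that depend only on $R$. The letter $c$ denotes a positive constant of the same kind.

Let $J=[b-2h,b+2h]$. The density $q_C$ is log-concave. Its logarithmic derivative $\psi'-\ell_C$ is $\lesssim1/h$ in absolute value on $J$. It is at least $1/(Rh)$ to the left of $b-h$, and at most $-1/(Rh)$ to the right of $b+h$. Consequently, uniformly in $C$,

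$$q_C\asymp1/h\ \text{ on }J,\qquad q_C(y)\lesssim h^{-1}e^{-c|y-b|/h}\ \text{ on }\mathbf R. \tag{8}$$

The same holds for the density $q_\infty\propto e^\psi$.

THEOREM 2. *An $R$-regular factor is admissible with constants that depend only on $R$. If all factors are $R$-regular, the generator is therefore exact and has expected cost (6), with a constant that depends only on $R$.*

PROOF. Put $v=-\psi'$, which is nondecreasing, and $F=F_C(y)$. Since $q_C'=-(v+\ell_C)q_C$, the variable $v(Y)+\ell_C(Y)$ has mean zero, and

$$q_C(y)=\operatorname{Cov}\big(v(Y),1_{[Y>y]}\big)+\operatorname{Cov}\big(\ell_C(Y),1_{[Y>y]}\big). \tag{9}$$

The second covariance is at most $(r/2)F(1-F)$, because $0\le\ell_C\le r/2$.

The first covariance equals

$$\int_F^1\big(v(T(C,u))-\mathbf Ev(Y)\big)\,du.$$

As a function of $F\in[0,1]$, this is concave and vanishes at both ends. Its maximum is $D=\frac12\mathbf E|v(Y)-\mathbf Ev(Y)|$. It is therefore at least $D\min(F,1-F)\ge DF(1-F)$. By (9),

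$$\operatorname{Cov}\big(\ell_C(Y),1_{[Y>y]}\big)\le\frac r{r+2D}\,q_C(y).$$

By (7), $v(b+h)-v(b-h)\ge1/2$. By (8), the intervals $[b-2h,b-h]$ and $[b+h,b+2h]$ both have probability $\gtrsim1$. Hence $D\gtrsim1$ uniformly in $C$, which proves (A).

By log-concavity, $(1-F_C)/q_C$ is nonincreasing and $F_C/q_C$ is nondecreasing. At $b$, both are at most $1/q_C(b)\lesssim1$. This proves (B). Condition (C) is proved in the Appendix. $\square$

For a GIG precision, the factor $g$ is a symmetric generalized hyperbolic density, up to a constant, and

$$\psi(y)=\lambda y-\tfrac12\big(\omega_1e^y+\omega_2e^{-y}\big),\qquad\omega=\sqrt{\omega_1\omega_2}.$$

We include the gamma limit ($\omega_1>0$, $\omega_2=0$, $\lambda>r/2$) and the inverse gamma limit ($\omega_1=0$, $\omega_2>0$, $\lambda<0$). Let $\gamma$ be the Euclidean distance from $(\lambda,\omega)$ to the segment $[0,r/2]\times\{0\}$.

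COROLLARY. *Fix $\gamma_0>0$ and $r_0$. If all factors are GIG mixtures with $\gamma\ge\gamma_0$ and $r\le r_0$, then they are $R$-regular for some $R=R(\gamma_0,r_0)$. The bound (6) holds uniformly over all such parameters and all designs.*

PROOF. In this proof, constants depend on $\gamma_0$ and $r_0$. The function $z(y)=\lambda-\psi'(y)$ satisfies $z'=\sqrt{\omega^2+z^2}$ and $|z''|\le z'$. Put $\sigma=\min(\gamma,\sqrt\gamma)/2$, and define $b$ and $h$ by

$$z(b-h)=\lambda-r/2-\sigma,\qquad z(b+h)=\lambda+\sigma.$$

These equations are at most quadratic in $e^{b\pm h}$. They are solvable in the two limit cases because $\sigma<\gamma$.

On $[b-h,b+h]$ we have $\gamma-\sigma\le z'\le\gamma+r/2+\sigma$, so $z'\asymp\gamma$. As $\sigma\asymp\sqrt\gamma$, it follows that $h\asymp\gamma^{-1/2}\lesssim1$ and $\sigma\asymp1/h$. This gives the first two conditions in (7). Since $|z''|\le z'$, we also have $z'\lesssim\gamma$ on $J$. Thus $|\psi'(b\pm2h)|\lesssim1+\sigma+h\gamma\lesssim1/h$. $\square$

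All real $\lambda$ are covered when $\omega\ge\gamma_0$. A Student factor with $\nu$ degrees of freedom has $\gamma=\nu/2$. The Laplace factor $e^{-|z|}$ has $\gamma=1/2$. With $r=1$ and $r=2$, it gives the anisotropic and isotropic total variation priors.

## Another example: sections of $\ell_p$ balls

Let $0<p<2$ and $\alpha=p/2$. Let $\mu$ be the positive stable density with Laplace transform $\exp(-(2s)^\alpha)$. Then

$$e^{-|z|^p}=\int_0^\infty e^{-wz^2/2}\mu(w)\,dw,\qquad e^{\psi(y)}=e^y\mu(e^y).$$

Simon (2011) proved that this $\psi$ is concave if and only if $p\le1$. A different argument gives the contraction for all $p$.

We use these standard facts (Zolotarev, 1986). The density $\mu$ is positive on $(0,\infty)$, and it is smooth on $\mathbf R$ when extended by zero. There are positive constants $c_i$ with

$$\mu(w)\sim c_0w^{-1-\alpha}\quad(w\to\infty),\qquad\mu(w)\sim c_1w^{-c_2}\exp\big(-c_3w^{-\alpha/(1-\alpha)}\big)\quad(w\downarrow0). \tag{10}$$

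THEOREM 3. *For $0<p<2$, the factor $e^{-|z|^p}$ of rank $r$ is admissible with*

$$\rho=\frac r{r+p}$$

*and $K=K(p,r)$. In particular, if $a_1,\dots,a_m$ are nonzero and span $\mathbf R^d$, one can generate exactly from the density proportional to $\exp(-\sum_j|a_j^Tx|^p)$, and from the uniform law on $\{x:\sum_j|a_j^Tx|^p\le1\}$. The expected cost is (6), with a constant that depends only on $p$.*

PROOF. Let $\Pi$ be the multiple of $z^{-1-\alpha}\,dz$ on $(0,\infty)$ for which $\int(1-e^{-sz})\,\Pi(dz)=\alpha(2s)^\alpha$. Then

$$w\mu(w)=\int_0^w\Pi\big((w-x,\infty)\big)\,\mu(x)\,dx, \tag{11}$$

since both sides are continuous and have the same Laplace transform. Suppose that $\varphi$ has locally bounded variation and $\int w\mu(w)\,|d\varphi(w)|<\infty$. Integrating (11) against $d\varphi$ gives

$$\int w\mu(w)\,d\varphi(w)=\iint\big(\varphi(x+z)-\varphi(x)\big)\,\Pi(dz)\,\mu(x)\,dx. \tag{12}$$

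Let $k(w)$ be the multiple of $\det(wI+C)^{-1/2}$ for which $k\mu$ is the density of $e^Y$. Fix $y$, put $w_0=e^y$, and take

$$\varphi=k\chi,\qquad\chi(w)=1_{[w>w_0]}-\mathbf P\{Y>y\}.$$

We have $wk'(w)=-\ell_C(\log w)k(w)$. So the integrability condition holds, both for $\varphi$ and for $k$ itself. The left side of (12) is

$$q_C(y)-\operatorname{Cov}\big(\ell_C(Y),1_{[Y>y]}\big).$$

On the right side, write

$$\varphi(x+z)-\varphi(x)=\chi(x)\big(k(x+z)-k(x)\big)+k(x+z)1_{[x\le w_0<x+z]}.$$

The first term contributes $\operatorname{Cov}(1_{[Y>y]},\beta(e^Y))$, where

$$\beta(x)=\int\Big(\frac{k(x+z)}{k(x)}-1\Big)\Pi(dz).$$

Since $k$ is log-convex, $\beta$ is nondecreasing. This covariance is thus nonnegative.

For the second term, put $z_0=w_0-x>0$. When $z>z_0$, we have $k(x+z)\ge k(w_0)(z_0/z)^{r/2}$. Moreover,

$$\int_{z_0}^\infty(z_0/z)^{r/2}\,\Pi(dz)=\frac p{p+r}\,\Pi\big((z_0,\infty)\big).$$

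By (11), the second term contributes at least

$$\frac p{p+r}\,k(w_0)w_0\mu(w_0)=\frac p{p+r}\,q_C(y).$$

This proves (A).

For (B), take $b=0$. As $k(w)$ is nonincreasing and $w^{r/2}k(w)$ is nondecreasing,

$$\frac{1-F_C(y)}{q_C(y)}\le\frac{\int_y^\infty e^{\psi(s)}ds}{e^{\psi(y)}},\qquad\frac{F_C(y)}{q_C(y)}\le\frac{\int_{-\infty}^ye^{\psi(s)-rs/2}ds}{e^{\psi(y)-ry/2}}.$$

By (10), the first ratio is bounded for $y\ge0$ and the second for $y\le0$. Condition (C) is proved in the Appendix.

Finally, let $X$ have density proportional to $\exp(-\sum_j|a_j^Tx|^p)$, and let $U$ be an independent uniform variate. In polar coordinates for the homogeneous function $(\sum_j|a_j^Tx|^p)^{1/p}$, one sees that

$$U^{1/d}X\Big/\Big(\sum_j|a_j^TX|^p\Big)^{1/p}$$

is uniform on the given set. $\square$

## The two-block Gibbs sampler

The exact generator maintains the matrix $M^{-1}$, which may be too large to store. The following customary chain only solves linear systems.

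```
[Two-block Gibbs sampler]
[Set-up]
Generate independent t_j with densities ∝ exp(ψ_j(y) - r_j y/2).
[Generation]
For n = 1, 2, ...
    Generate X_n from N(0, M(t)^(-1)).
    Generate independent t_j with densities
        ∝ exp(ψ_j(y) - e^y |A_j^T X_n|^2 / 2).
```

Given a factorization $Q=A_0A_0^T$, one may take $X_n=M(t)^{-1}(A_0\xi_0+\sum_je^{t_j/2}A_j\xi_j)$ with independent standard normal vectors $\xi_j$. For a gradient field, this is one weighted Laplacian system. For GIG mixtures, each $e^{t_j}$ is a GIG variate with varying parameters (or a gamma limit of one), so Devroye's generators supply it in uniformly bounded expected time.

Write $H(\cdot\mid\cdot)$ for relative entropy.

THEOREM 4. *Let all factors be $R$-regular. There is a constant $\kappa$, depending only on $R$, such that for every design and every $0<\epsilon\le1$,*

$$H\big(\mathcal L(X_n)\mid f\big)\le\epsilon\qquad\text{whenever}\qquad n\ge\kappa\log^3(2m/\epsilon).$$

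Let $t^{(n)}$ be the vector $t$ after iteration $n$, with $t^{(0)}$ the initial vector. Let $\nu_n$ be its law, and put $H_n=H(\nu_n\mid\pi)$.

We measure size with the even convex function $\Lambda$ given by $\Lambda(x)=x^2/2$ for $|x|\le1$ and $\Lambda(x)=|x|-1/2$ otherwise. It satisfies $\Lambda(ax)\le a^2\Lambda(x)$ for $a\ge1$, and $\Lambda(x+y)\le2\Lambda(x)+2\Lambda(y)$. Young's inequality and $\Lambda'^2\le2\Lambda$ give

$$|\Lambda'(x)y|\le\delta\Lambda(x)+\Lambda(y)/\delta,\qquad0<\delta\le1. \tag{13}$$

LEMMA 2. *For all $j$ and $n\ge0$, $\mathbf E\exp(c|t_j^{(n)}-b_j|)\lesssim1$. The same bound holds under $\pi$. For $n\ge1$, the variable $\exp(t_j^{(n)})\|A_j^TX_n\|^2$ is stochastically at most $\chi^2_{r_j}$.*

PROOF. Let $k_s(y)\propto\exp(\psi(y)-se^y/2)$. These densities decrease in $s$ in the likelihood ratio order. If $Y$ has density $k_s$, then $Y+\log s$ has density proportional to $\exp(\psi(y-\log s)-e^y/2)$. By concavity of $\psi$, the latter densities increase in $s$ in the same order.

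Let $Y_0$ have density $q_0\propto e^{\psi(y)-ry/2}$. Put $Z=e^{-Y_0}\chi^2_r$, with an independent chi-square variable. Given $Z=s$, the density of $Y_0$ is $k_s$.

Suppose that $t_j^{(n-1)}$ is stochastically at least $Y_0$, as it is for $n=1$. By (2), the conditional covariance of $A_j^TX_n$ is at most $\exp(-t_j^{(n-1)})I$. So $Z_n=\|A_j^TX_n\|^2$ is stochastically at most $Z$. Given $Z_n=s$, the density of $t_j^{(n)}$ is $k_s$. The two orderings now show that $t_j^{(n)}$ is stochastically at least $Y_0$, and that $\exp(t_j^{(n)})Z_n$ is stochastically at most $e^{Y_0}Z=\chi_r^2$.

The densities $k_s$ and $q_0$ are stochastically at most $q_\infty$. Under $\pi$, the density of $t_j$ is a mixture of the $q_C$. The exponential moments follow from (8). $\square$

LEMMA 3. *If $\nu$ has a positive continuous density and $H(\nu\mid\pi)<\infty$, there is a coupling $(S,t)$ of $\nu$ and $\pi$ with*

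$$\sum_j\mathbf E\Lambda(S_j-t_j)\lesssim H(\nu\mid\pi).$$

PROOF. Put $B(y,a)=\psi(y)+a\psi'(y)-\psi(y+a)\ge0$. We first show that for all $C$, and all continuously differentiable $\theta$ of at most linear growth,

$$\mathbf E\Lambda(\theta(Y))\lesssim\mathbf E\big\{B(Y,\theta(Y))+\Lambda(\theta'(Y))\big\}. \tag{14}$$

Let $u=\theta-\theta(b)$. By Fubini's theorem and (B),

$$\mathbf E\Lambda(u(Y))\le K\,\mathbf E|\Lambda'(u(Y))\theta'(Y)|.$$

Applying (13) with $\delta=1/(2K)$ gives $\mathbf E\Lambda(u(Y))\lesssim\mathbf E\Lambda(\theta'(Y))$. It remains to bound $\Lambda(\theta(b))$.

By (8), $\sup_J|u|\lesssim\mathbf E|\theta'(Y)|$. If $|\theta(b)|\le2\sup_J|u|$, Jensen's inequality completes the proof of (14). Otherwise $\theta$ has constant sign on $J$, and $|\theta|\ge a=|\theta(b)|/2$ there. Assume that the sign is positive; the other case is symmetric. With $v=-\psi'$ and $s>0$,

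$$\int_J\big(v(y+s)-v(y)\big)\,dy\ge\min(s,h)\big(v(b+h)-v(b-h)\big)\ge\tfrac12\min(s,h).$$

As $B(y,\cdot)$ is nondecreasing on $[0,\infty)$ and $h\le R$,

$$\mathbf EB(Y,\theta(Y))\gtrsim\frac1h\int_JB(y,a)\,dy\ge\frac1{2h}\int_0^a\min(s,h)\,ds\gtrsim\Lambda(a).$$

This proves (14).

Now replace $\nu$ by its conditional law on a compact box. Let $S$ be the Knothe map from $\pi$ to $\nu$, obtained by matching successive conditional quantiles. Its component $S_j$ is bounded and depends only on $t_1,\dots,t_j$. It is increasing and continuously differentiable in $t_j$, and $\nu(S(t))\prod_j\partial_jS_j(t)=\pi(t)$. With $\pi=e^{-V}$ and $\theta=S-t$,

$$H(\nu\mid\pi)=\mathbf E_\pi\Big\{V(t+\theta)-V(t)-\sum_j\log(1+\partial_j\theta_j)\Big\}.$$

Convexity of $\log\det M$ gives

$$V(t+\theta)-V(t)\ge\theta\cdot\nabla V(t)+\sum_jB_j(t_j,\theta_j).$$

Integration by parts in $t_j$ gives $\mathbf E_\pi\{\theta_j\partial_jV\}=\mathbf E_\pi\{\partial_j\theta_j\}$. This is justified because $S_j$ is bounded and the $q_C$ are unimodal and satisfy (8). Since $x-\log(1+x)\ge\Lambda(x)/2$ for $x>-1$,

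$$H(\nu\mid\pi)\ge\sum_j\mathbf E_\pi\big\{B_j(t_j,\theta_j)+\tfrac12\Lambda(\partial_j\theta_j)\big\}.$$

Apply (14) to the $j$-th term, conditionally on the other coordinates. This proves the lemma for the conditioned law.

As the box grows, the relative entropies converge and the couplings are tight. Any weak limit has the required property, by lower semicontinuity. $\square$

LEMMA 4. *For $n\ge1$, the ratio $\zeta=d\nu_n/d\pi$ is smooth and positive. With $G=\nabla\log\zeta(t^{(n)})$,*

$$\sum_j\mathbf E\Lambda(G_j)\lesssim H_{n-1}-H_n,\qquad\mathbf Ee^{|G_j|/2}\lesssim1.$$

*Also, $H(\mathcal L(X_n)\mid f)\le H_{n-1}\le H_0\lesssim m$.*

PROOF. The function $\Theta=\log(d\nu_0/d\pi)$ has partial derivatives in $[-R/2,0]$, and $\mathbf E_\pi\Theta\le0$. By Lemma 2,

$$H_0\le\mathbf E_{\nu_0}\Theta-\mathbf E_\pi\Theta\lesssim m.$$

The two half-steps map $\pi$ to $f$ and $f$ to $\pi$. Hence $H_n\le H(\mathcal L(X_n)\mid f)\le H_{n-1}$.

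Let $N_t=N(0,M(t)^{-1})$, and let $\varphi$ be the density of $X_n$ relative to $f$. Then $\zeta(t)=\int\varphi\,dN_t$. Apart from a determinant, this is a Laplace transform in the variables $e^{t_j}$. It is finite almost everywhere, hence everywhere, and it may be differentiated under the integral sign.

Given $t^{(n)}=t$, the law of $X_n$ is $P_t=\varphi N_t/\zeta(t)$. By the chain rule for relative entropy,

$$\mathbf EH\big(P_{t^{(n)}}\mid N_{t^{(n)}}\big)=H(\mathcal L(X_n)\mid f)-H_n\le H_{n-1}-H_n. \tag{15}$$

Put $D_j=e^{t_j}M^{-1/2}A_jA_j^TM^{-1/2}$. These matrices are positive semidefinite, with $\sum_jD_j\preceq I$ and $\operatorname{tr}D_j\le R$. Differentiation gives

$$\partial_j\log\zeta(t)=\int s_j\,dP_t,\qquad s_j(x)=\tfrac12\big(\operatorname{tr}D_j-e^{t_j}\|A_j^Tx\|^2\big).$$

Jensen's inequality and Lemma 2 now give the exponential moment of $G_j$.

If $\|a\|_\infty\le1/2$, then $D=\sum_ja_jD_j$ has operator norm at most $1/2$. As $\operatorname{tr}D_iD_j\ge0$,

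$$\operatorname{tr}D^2\le\sum_{i,j}a_j^2\operatorname{tr}D_iD_j\le R\|a\|^2.$$

Therefore

$$\log\int e^{a\cdot s}\,dN_t=\tfrac12\big(\operatorname{tr}D-\log\det(I+D)\big)\le\tfrac12R\|a\|^2.$$

The variational formula for relative entropy gives $H(P_t\mid N_t)\ge a\cdot G-R\|a\|^2/2$ at $t=t^{(n)}$. For $a_j=\Lambda'(G_j)/(2R)$, the right side is at least $\frac3{8R}\sum_j\Lambda(G_j)$. Take expectations and use (15). $\square$

PROOF OF THEOREM 4. We use the HWI inequality of Otto and Villani (2000, Theorem 3). If $\pi=e^{-V}$ with $V$ convex and $C^2$, and $\pi$ and $\nu$ have finite second moments, it states that

$$H(\nu\mid\pi)^2\le W_2(\nu,\pi)^2\int\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2d\nu.$$

Here $W_2$ is the quadratic Wasserstein distance. Our $\pi$ and $\nu_n$ meet these conditions.

For $L\ge1$, we have $x^2\le2L\Lambda(x)+x^21_{[|x|>L]}$. Apply this to the coordinates of $S-t$ in Lemma 3, with $\nu=\nu_n$, and to those of $G$. All of them have bounded exponential moments, by Lemmas 2 and 4. With $\tau=me^{-cL}$, we obtain

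$$W_2(\nu_n,\pi)^2\lesssim LH_n+\tau,\qquad\mathbf E\|G\|^2\lesssim L(H_{n-1}-H_n)+\tau.$$

Suppose that $H_n\ge\epsilon\ge\tau$. The HWI inequality then gives

$$H_n\lesssim L^2(H_{n-1}-H_n)+L\tau.$$

Take $L$ to be a sufficiently large constant multiple of $\log(2m/\epsilon)$. Then $\tau\le\epsilon$, and the last term, with its implied constant, is at most $\epsilon/2$. So, as long as $H_n\ge\epsilon$,

$$H_n\le\frac{H_{n-1}}{1+c/L^2}.$$

Since $H_0\lesssim m$, the nonincreasing sequence $H_n$ falls below $\epsilon$ within $O(L^3)$ steps. The last assertion of Lemma 4 completes the proof. $\square$

By Simon's theorem, Theorem 4 includes $\exp(-\sum_j|a_j^Tx|^p)$ for each fixed $p\le1$. We have not proved it for $1<p<2$.

## Discussion

The factors in (1) are centered, so our results concern priors and fields with zero boundary values. They do not cover general posteriors, and they cannot be expected to. Let $g(z)=1/(1+z^2)$, take a simple graph on $d$ vertices, and consider

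$$\prod_i\big(g(x_i-s)g(x_i+s)\big)^d\prod_{\{i,j\}\text{ an edge}}g(x_i+x_j),\qquad s\ge2.$$

The signs in an orthant define a cut. If $u$ edges are uncut, the integral over the orthant is within a factor $e^{O(d^2)}$ of $s^{-2d^2-2u}$. For the lower bound, put $y_i=|x_i|-s$ and integrate over $|y_i|\le1$. For the upper bound, use $g(x_i-s)g(x_i+s)\le g(y_i)/s^2$ and, on an uncut edge, $g(x_i+x_j)\le2/(s^2g(y_i))$. When $\log s$ is a large multiple of $d^2$, a variate reveals a maximum cut with probability at least $3/4$. Thus a generator for shifted Cauchy factors with polynomial bit complexity, even an approximate one, would place NP inside BPP.

Our constants are not optimized, and the exact generator has not been implemented. The constants grow as $(\lambda,\omega)$ approaches the segment $[0,r/2]\times\{0\}$, where a factor behaves like the pure power $|z|^{-2\lambda}$ over many scales. Whether some generator for (1) has polynomial cost uniformly up to that segment is left open.

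## Appendix: proof of condition (C)

It suffices to approximate $q_C$ to within $\delta$ in $L^1$ by a density whose distribution function can be inverted explicitly. Let $\delta$ be small and $L=\log(1/\delta)$. In each case we obtain error $\delta L^{O(1)}$ with $\delta^{-1/2}L^{O(1)}$ operations. Decreasing $\delta$ by a power of $L$ then gives (C).

*Regular factors.* Put $\varphi(s)=\log(q_C(b+hs)/q_C(b))$. This concave function can be evaluated without the normalization constant. By (8), $\int e^\varphi\asymp1$ and $e^{\varphi(s)}\lesssim e^{-c|s|}$.

The interval $\{\varphi\ge-L\}$ has length $O(L)$, and the integral of $e^\varphi$ outside it is $O(\delta L)$. In $O(L)$ bisection steps we find a subinterval $I$ whose endpoints are within $\delta$ of its endpoints. Remove a further $\delta$ from each end of $I$. Cut the rest dyadically into $O(L)$ pieces, each no longer than its distance to the complement of $I$.

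On a piece of length $l$, concavity gives $|\varphi'|\lesssim L/l$. Interpolate $\varphi$ linearly on $n=\lceil\delta^{-1/2}\rceil$ equal parts of the piece. The $L^1$ error is at most $(l/n)^2$ times the variation of $\varphi'$, which gives $O(lL\delta)$. The total error is $O(L^2\delta)$. Since $\varphi$ is bounded above, the same estimate holds after exponentiation and normalization. The result is a piecewise exponential density with $O(L\delta^{-1/2})$ pieces.

*Stable factors.* We use the convergent series (Zolotarev, 1986)

$$w\mu(w)=\frac1\pi\sum_{k\ge1}\frac{(-1)^{k+1}\Gamma(\alpha k+1)\sin(\pi\alpha k)}{k!}\,(w/2)^{-\alpha k},$$

in which $\pi$ is the usual constant. It shows that $e^{\psi(y)}$ and its first two derivatives are $O(e^{-\alpha y})$ as $y\to\infty$. As $y\to-\infty$, they decay faster than any exponential, because $\mu$ vanishes to infinite order at zero.

Put

$$\tilde q(y)=e^{\psi(y)}\Big(\frac{\det(I+C)}{\det(e^yI+C)}\Big)^{1/2}.$$

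The second factor lies between $\min(1,e^{-ry/2})$ and $\max(1,e^{-ry/2})$. The first two derivatives of its logarithm are bounded. Uniformly in $C$, therefore, $\int\tilde q$ is bounded below, and $\tilde q$ and $\tilde q''$ are $O(e^{-\alpha|y|})$. Linear interpolation with mesh $\sqrt\delta$ on $[-L/\alpha,L/\alpha]$ has $L^1$ error $O(L\delta)$.

The grid values are needed only to within $\delta$. By (10), there is a constant $a=a(p,r)$ such that they may be set to zero when $e^y<L^{-a}$. For the other grid points, $L^{O(1)}$ terms of the series suffice. Their coefficients are needed to $L^{O(1)}$ digits, which the Stirling and Taylor series provide in $L^{O(1)}$ operations. Replace negative approximations by zero and normalize. The resulting density is piecewise linear, so a quantile is found by solving one quadratic equation. $\square$
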